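# Linear Stability Limits of Magnification Control in Wide-Neighborhood Neural Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which magnifications the neural gas can hold stably when it is controlled by winner-relaxing learning of strength $\kappa$, by concave-convex learning with exponent $\xi$, or by both. We treat smooth positive data densities on the $d$-dimensional torus and $N$ neurons with neighborhood range $1\ll\lambda\ll N$. For $\xi>-1$ the magnification at which the mean drift vanishes is $\alpha=d/(d+\xi+1-\kappa d)$, which corrects the published winner-relaxing law. From the online rule at small learning rate we derive the growth rate of density ripples. A sum rule then shows that, for $\xi>-1$, linear stability forces $\alpha<1$. This holds in every dimension and for every smooth, nonincreasing, rapidly decaying neighborhood function. There are two ways around the bound. A relaxing term with a wider range of its own makes $\alpha=1$ linearly stable. For $d\ge2$ and the exponential neighborhood, concave-convex learning with $\xi=-1$ descends a potential whose minimizers have $\alpha=1$.

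## 1 Introduction

A vector quantizer distributes its weight vectors with a density $\rho$ that usually differs from the data density $P$. In many models $\rho\propto P^\alpha$, and $\alpha$ is called the magnification. The value $\alpha=1$ is of special interest because it is associated with optimal information transfer (Linsker, 1989). The neural gas (NG) has $\alpha=d/(d+2)$ in dimension $d$ (Martinetz, Berkovich, & Schulten, 1993), so it must be modified to reach this value.

Villmann and Claussen (2006) arrange such modifications into three types. Localized learning needs an estimate of $P$, as does its batch version (Hammer, Hasenfuss, & Villmann, 2007). Winner-relaxing and concave-convex learning do not. For these two they report
$$\alpha=\frac1{1-\kappa}\,\frac d{d+2}\qquad\text{and}\qquad\alpha=\frac d{d+\xi+1},\tag{1.1}$$
the first formula being due to Claussen and Villmann (2005). They conclude that winner relaxing can make the NG information optimal, whereas concave-convex learning cannot.

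These formulas express a balance of mean shifts and do not say whether learning preserves it. For self-organizing maps, the stability of both controls has been studied numerically (Claussen, 2005; Molle & Claussen, 2006). For the NG, the borders $|\kappa|=1$ found for self-organizing maps were carried over as a hypothesis. We know of no work that asks whether stability itself restricts the magnification.

We show that, for wide neighborhoods and $\xi>-1$, it does: the linearly stable magnifications are exactly $0<\alpha<1$. Winner relaxing loses stability before it becomes information optimal, whatever the shape of the neighborhood function within the class of section 2. Concave-convex learning, in contrast, can be continued to $\xi=-1$ when $d\ge2$.

Section 2 fixes the setting. Section 3 gives the magnification law and the growth rate of perturbations. Section 4 proves the bound $\alpha<1$ and computes stability borders. Section 5 describes two rules that reach $\alpha=1$. The longer proofs are in the appendixes.

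## 2 Basic Concepts and Notations

Stimuli $v$ are drawn independently from a smooth positive density $P$ on the torus $\mathbb R^d/\mathbb Z^d$. Differences $v-w$ denote shortest representatives. The codebook is $W=(w_1,\dots,w_N)$. The rank $k_i\in\{0,\dots,N-1\}$ orders the neurons by distance from $v$, with ties broken by index, and the winner $s$ has rank $0$. We write
$$z^\xi=z|z|^{\xi-1}\ \text{ for vectors } z,\qquad\gamma=\xi+1,$$
and $\tau$ for the volume of the unit ball. All rules considered have the form
$$\Delta w_i=\epsilon\,h(k_i/\lambda)(v-w_i)^\xi-\epsilon\,\mathbf 1_{i=s}\sum_{j\ne s}g(k_j/\lambda)(v-w_j)^\xi.\tag{2.1}$$
The functions $h$ and $g$ are smooth on $[0,\infty)$ and, with all their derivatives, decay faster than any power. Further, $h$ is nonincreasing and $h(0)=1$. The mean shift is $F_i=\mathbb E\,\Delta w_i/\epsilon$.

The usual NG has $h(u)=e^{-u}$, $g=0$ and $\xi=1$. Concave-convex learning changes $\xi$. Winner relaxing, with its diagonal parameter at the recommended value zero, is $g=\kappa h$. For general $g$ we put
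$$\kappa=\int_0^\infty g(u)u^{\gamma/d}du\Big/\int_0^\infty h(u)u^{\gamma/d}du.\tag{2.2}$$
Except in section 5.2, we assume $\xi>-1$.

The derivations of (1.1) treat ranks as continuous and expand the densities across one neighborhood. Both steps are accurate when a neighborhood contains many neurons but has a small radius. Accordingly, the *continuum limit* means
$$\lambda\to\infty,\qquad\delta:=(\lambda/N)^{1/d}\to0.$$
The symbol $o(1)$ and the phrase "for large $N$" refer to this limit.

For a continuous positive probability density $\rho$, the *discrepancy* of $W$ is
$$D_\rho(W)=\frac1\lambda\sup_A\Big|\#\{i:w_i\in A\}-N\int_A\rho\Big|,\tag{2.3}$$
where $A$ runs over convex sets of diameter at most $\delta$. Codebooks with $D_\rho\to0$ exist, in fact for every bounded density. To construct them, divide the torus into cubes $A$ of side $b\delta$, where $b\to0$ and $\lambda b^d\to\infty$. Place $N\int_A\rho$ neurons in each cube, rounded up or down.

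Constants $c,C>0$ never depend on $N$, $\lambda$, $W$ or the size of the discrepancy. If $D_\rho(W)$ is below a small constant $D_0$, counting cubes shows that balls of radius $r\delta$ contain at most $C\lambda(1+r)^d$ neurons, and that
$$k_i/\lambda\ge c\,(|v-w_i|/\delta)^d-C,\qquad|v-w_s|\le C\delta\,D_\rho(W)^{1/d}.\tag{2.4}$$
In particular, the weights in (2.1) decay faster than any power of $|v-w_i|/\delta$.

## 3 Magnification and Stability in Neural Gas

### 3.1 The Magnification Law

We first compute the mean drift of a smooth average $\sum_if(w_i)$ over the codebook.

**Theorem 1.** *Let $D_\rho(W)\to0$ in the continuum limit. There is $c_h>0$ such that, for every smooth $f$,*
$$\frac1{\lambda\delta^\gamma}\sum_i\nabla f(w_i)\cdot F_i\ \longrightarrow\ -c_h\int\rho^{-\gamma/d}\Big[(1-\kappa)\operatorname{div}(P\nabla f)+\frac\gamma dP\Delta f\Big].\tag{3.1}$$
*For nonconstant $P$, the limit vanishes for all $f$ if and only if $\kappa\neq1+\gamma/d$ and $\rho\propto P^\alpha$, where*
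$$\frac1\alpha=1-\kappa+\frac\gamma d.\tag{3.2}$$
*In particular, this law holds for $\rho$ if the codebooks are equilibria, $F_i=0$.*

The proof is in appendix A. Below, $1/\alpha$ always denotes the right side of (3.2).

For $\kappa=0$ the theorem confirms the second formula in (1.1). For $\xi=1$ it replaces the first by
$$\alpha=\frac d{d+2-\kappa d}.$$
Magnification one thus requires $\kappa=2/d$ rather than $2/(d+2)$. The difference arises in the relaxing sum. Claussen and Villmann (2005) replace it by an integral without the weight $\rho(w_j)$, and they expand the rank as if the stimulus, rather than $w_j$, were the variable of integration.

### 3.2 Growth of Density Ripples

Theorem 1 concerns distances much larger than $\delta$. We now perturb the density at wavelengths comparable to $\delta$. Let $B_r\subset\mathbb R^d$ be the ball of radius $r$ about the origin, and define
$$K(z)=-\int_0^\infty h'(\tau r^d)\,|B_r\cap(B_r+z)|\,r^\xi dr,\qquad L(z)=\int_{|z|}^\infty g(\tau r^d)\,r^\xi dr.\tag{3.3}$$
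Both kernels are continuous, radial and rapidly decaying. With $\hat M(p)=\int M(z)e^{-ip\cdot z}dz$, put
$$M=K-L,\qquad\omega(p)=-|p|^2\hat M(p).\tag{3.4}$$
If $\Lambda(|p|)$ is the Fourier transform of the uniform distribution on $B_1$, then
$$\hat K(p)=-\int_0^\infty h'(\tau r^d)\,(\tau r^d)^2\Lambda(r|p|)^2\,r^\xi dr>0.\tag{3.5}$$

To define the amplitude of a ripple, fix $\rho$, a point $v_0$ and a wave vector $p\ne0$. Use the local coordinates $x=(w-v_0)/\ell$ with $\ell=\delta\rho(v_0)^{-1/d}$, and count each learning step as $\epsilon P(v_0)\ell^{d+\xi-1}$ units of time. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi=2$. For small $D>0$ set
$$f_D(x)=D^d\chi(Dx)\cos(p\cdot x),\qquad X=\frac1\lambda\sum_if_D(x_i)-\int f_D.$$
A relative density modulation $\eta\cos(p\cdot x)$ has $X\approx\eta$. Let $\beta=\min\{1/2,\,1/d,\,\gamma/d\}$.

**Theorem 2.** *There is a constant $C$ with the following property. Fix a sufficiently small $D$ and any $T<\infty$, and let $N$ be large. From any initial codebook, with probability tending to one as $\epsilon\to0$, the online rule (2.1) satisfies*
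$$\big|X(t)-e^{\omega(p)t}X(0)\big|\le CD^{1+\beta}\Big(1+\int_0^te^{\omega(p)u}du\Big)\tag{3.6}$$
*at all times $t\le T$ before $D_\rho$ first exceeds $D$.*

**Corollary 3.** *Let $\omega(p)>0$. For every small $\eta$ and all large $N$ there is an initial codebook with $D_\rho\le C\eta$ whose discrepancy exceeds $c\,\eta^{1/(1+\beta)}$ by time $\omega(p)^{-1}\log(1/\eta)$, with probability tending to one as $\epsilon\to0$.*

Both statements are proved in appendix B. They assume nothing about the arrangement of individual neurons beyond the discrepancy bound.

We call a rule *linearly stable* if $\omega(p)\le0$ for all $p$. This property does not depend on $P$ or $\rho$. By corollary 3, a rule that lacks it amplifies small deviations from any target density by an unbounded factor. The criterion resembles the one for clustering of particles with a bounded pair potential (Likos, Lang, Watzlawek, & Löwen, 2001).

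## 4 The Stability Limit of Winner-Relaxing Learning

In this section $g=\kappa h$.

### 4.1 A Sum Rule

**Theorem 4.** *For every $d\ge1$, every $\xi>-1$ and every neighborhood function $h$ as in section 2, linear stability implies*
$$\kappa<\frac{\xi+1}d,\qquad\text{that is,}\qquad0<\alpha<1.$$
*Every $\alpha\in(0,1)$ is attained by a linearly stable choice of $(\kappa,\xi)$.*

*Proof.* For $a>0$ let $H_a=\int_0^\infty h(\tau r^d)r^{a-1}dr>0$. Integration by parts gives
$$-\int_0^\infty h'(\tau r^d)\,\tau r^d\,r^{a-1}dr=\frac adH_a.\tag{4.1}$$
With $a=\gamma$ we get $K(0)=\frac\gamma dH_\gamma$, while $L(0)=\kappa H_\gamma$. With $a=d+\gamma$ we get $\hat K(0)=(1+\frac\gamma d)\tau H_{d+\gamma}$, while $\hat L(0)=\kappa\tau H_{d+\gamma}$. Hence
$$M(0)=\Big(\frac1\alpha-1\Big)H_\gamma,\qquad\hat M(0)=\frac1\alpha\,\tau H_{d+\gamma}.\tag{4.2}$$
Suppose $\hat M\ge0$. Gaussian regularization and monotone convergence justify Fourier inversion at the origin, which gives the sum rule
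$$\frac1{(2\pi)^d}\int\hat M(p)\,dp=\Big(\frac1\alpha-1\Big)H_\gamma.\tag{4.3}$$
Thus $1/\alpha\ge1$. Equality would force the continuous function $\hat M$ to vanish identically, contrary to (4.2).

Conversely, $\kappa=0$ is linearly stable by (3.5), and $d/(d+\gamma)$ takes every value in $(0,1)$. ∎

At $\alpha=1$ long waves are still damped, since $\hat M(0)>0$. The instability occurs at finite wavelength, so a leading-order expansion in density gradients cannot detect it.

### 4.2 Stability Borders

The actual border can lie far below the bound of theorem 4.

**Proposition 5.** *(a) Let $h(u)=e^{-u}$ and $\xi=1$. For $d=1,2$ the rule is linearly stable if and only if $\kappa\le\kappa_d$, where*
$$\kappa_1=\frac{143+19\sqrt{57}}{256},\qquad\kappa_2=\min_{y\ge0}\,2e^{-y/2}\big(I_0(y)-I_1(y)\big),$$
*and $I_0,I_1$ are modified Bessel functions.*

*(b) For $d\ge2$, every $\xi>-1$ and every $h$ as in section 2, linear stability implies*
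$$\kappa\le\frac{2(d+3)(d+3+3\gamma)}{9d}\Big(\frac34\Big)^{d/2}.$$

The proof is in appendix C, and Table 1 lists the numerical values. By part (b), stable winner relaxing closes only an exponentially small fraction of the gap between $d/(d+2)$ and $1$ as $d$ grows.

**Table 1:** Winner-Relaxing NG with $h(u)=e^{-u}$ and $\xi=1$.

| $d$ | $\alpha$ at $\kappa=0$ | $\kappa$ needed for $\alpha=1$ | Border $\kappa_d$ | Largest linearly stable $\alpha$ |
|---|---|---|---|---|
| 1 | 1/3 | 2 | 1.119 | 0.532 |
| 2 | 1/2 | 1 | 0.407 | 0.628 |

## 5 Reaching Magnification One

Theorem 4 rests on two hypotheses: $g$ is a multiple of $h$, and $\xi>-1$. We show that neither can be omitted.

### 5.1 Winner Relaxing with Two Ranges

We give the relaxing term the range $b^d\lambda$ in place of $\lambda$:
$$g(u)=\kappa\,b^{-d-\gamma}h(u/b^d).\tag{5.1}$$
The normalization agrees with (2.2), so the magnification is still given by (3.2).

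**Proposition 6.** *Let $\xi>0$ and $0\le\kappa<1+\gamma/d$. For all sufficiently large $b$, the rule (5.1) has $\omega(p)<0$ for every $p\ne0$. Thus every $\alpha\ge d/(d+\gamma)$ is attained by a linearly stable rule.*

*Proof.* Let $L_1\ge0$ be the kernel $L$ for $g=h$. Then $\hat L(p)=\kappa\hat L_1(bp)$, and
$$\hat L(p)\le\kappa\hat L_1(0)<\hat K(0).$$
So $\hat M>0$ on a ball $|p|\le p_0$ that does not depend on $b$.

Outside this ball, (3.5) and the Bessel asymptotics
$$\Lambda(u)=c\,u^{-(d+1)/2}\big[\cos(u-(d+1)\pi/4)+O(1/u)\big]\tag{5.2}$$
give $\hat K(p)\ge c|p|^{-d-1}$. The derivatives of $L_1$ of order $j\ge1$ are $O(|z|^{\gamma-j})$ at the origin and decay rapidly. Since $\gamma>1$, it follows that $L_1$ has integrable weak derivatives up to order $d+1$. Hence $|\hat L(p)|\le C(b|p|)^{-d-1}$, which is smaller than $\hat K(p)$ for large $b$. ∎

For $d=1$, $\xi=1$ and $h(u)=e^{-u}$, doubling the range suffices. With $b=2$, formula (C.1) gives $\hat M(p)=(3-\kappa+p^2)/[2(1+p^2)^2]$.

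### 5.2 Concave-Convex Learning with Negative Exponent

Now let $g=0$, $h(u)=e^{-u}$ and $\xi>-d$, so that the mean shift exists. The bound $\alpha\le d/(d+1)$ of Villmann and Claussen (2006) corresponds to $\xi\ge0$. For quantizers without a neighborhood, the logarithmic error and errors of negative order were treated by Graf and Luschgy (2004) and by Kesseböhmer and Niemann (2024).

With $\phi(r)=\int_1^ru^\xi du$, the NG potential is
$$E(W)=(1-e^{-1/\lambda})\int P(v)\sum_ie^{-k_i/\lambda}\phi(|v-w_i|/\delta)\,dv.$$
Let $\rho\propto P^{d/(d+\gamma)}$. We compare the actual and the nominal neuron counts,
$$m(v,r)=\lambda^{-1}\#\{i:|v-w_i|\le r\delta\},\qquad m_0(v,r)=\rho(v)\tau r^d,$$
by means of the nonnegative *defect*
$$\mathcal B(W)=\int P(v)\int_0^{\sqrt d/(2\delta)}\big[e^{-m}-e^{-m_0}+e^{-m_0}(m-m_0)\big]r^\xi\,dr\,dv.$$

**Theorem 7.** *In the continuum limit the following hold.*

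1. *There is a constant $E_*$ such that $E(W)=E_*+\mathcal B(W)+o(1)$, uniformly over all codebooks.*
2. *If $D_\rho(W)\le D_0$, then $\mathcal B(W)\le CD_\rho(W)+o(1)$. If $\mathcal B(W)\to0$, the empirical distribution of the weight vectors converges weakly to $\rho$.*
3. *For every initial codebook $W_0$ and every $T<\infty$, the online iterates satisfy*
$$\limsup_{\epsilon\to0}\ \max_{n\le T/\epsilon}\mathbb E\,\mathcal B(W_n)\le\mathcal B(W_0)+o(1),$$
*where the last term is independent of $W_0$ and $T$.*

The proof is in appendix D. By parts 1 and 2, minimizers of $E$ have magnification $d/(d+\xi+1)$. By part 3, slow learning keeps a small defect small. This covers every $\alpha\in(0,d)$. In particular, for all $d\ge2$ the rule
$$\Delta w_i=\epsilon\,e^{-k_i/\lambda}\,\frac{v-w_i}{|v-w_i|^2}$$
has magnification one in this sense, and it involves neither $P$ nor $d$.

## 6 Discussion

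Table 2 collects the results. For wide neighborhoods and $d\geq2$, they reverse the earlier assessment of the two controls that work without a density estimate.

**Table 2:** Magnification Control without Density Estimation, $1\ll\lambda\ll N$.

| Rule | Magnification | Status of $\alpha=1$ |
|---|---|---|
| Winner relaxing, $\xi>-1$ | $d/(d+\xi+1-\kappa d)$ | Unstable (theorem 4) |
| Two ranges, $\xi>0$ | $d/(d+\xi+1-\kappa d)$ | Linearly stable for large $b$ (proposition 6) |
| Concave-convex, $\xi>-d$, exponential $h$ | $d/(d+\xi+1)$ | Minimum of the potential at $\xi=-1$, $d\ge2$ (theorem 7) |

The results have several limits. First, they do not cover fixed $\lambda$. The published entropy curves for $\lambda=1.5$ and $N=50$ lie outside their scope. Second, for $g\ne0$ the positive statements concern linear stability only, and we prove neither the existence of exact equilibria nor convergence to them. Third, corollary 3 follows an unstable ripple only while the discrepancy is small, and it does not identify the final pattern. Finally, magnification one is a statement about densities and does not by itself make individual receptive fields equiprobable.

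## Appendix A: Magnification Law of the Combined Rule

Let $d_0(v)\le d_1(v)\le\dots$ be the ordered distances from $v$ to the neurons, and put
$$U_h=\frac1{\gamma\lambda}\sum_{k\ge0}h(k/\lambda)d_k^\gamma,\qquad U_g=\frac1{\gamma\lambda}\sum_{k\ge1}g(k/\lambda)d_k^\gamma,$$
$$S=\frac1\lambda\sum_ih(k_i/\lambda)\,(v-w_i)^\xi\otimes(v-w_i).$$
Each $d_k$ is Lipschitz, and the ranks are locally constant off a null set. Since $\gamma>0$, the functions $U_h$ and $U_g$ are continuous and have the integrable weak gradients
$$\nabla U_h=\frac1\lambda\sum_ih(k_i/\lambda)(v-w_i)^\xi,\qquad\nabla U_g=\frac1\lambda\sum_{j\ne s}g(k_j/\lambda)(v-w_j)^\xi.$$
Moreover $\int|\nabla U_g|\le C\delta^\xi$. Indeed, neurons within distance $\delta$ of $v$ contribute at most $C(N/\lambda)\delta^{d+\xi}$, and the others are controlled by (2.4).

By (2.1),
$$\frac1\lambda\sum_i\nabla f(w_i)\cdot F_i=\int P\Big[\frac1\lambda\sum_ih(k_i/\lambda)(v-w_i)^\xi\cdot\nabla f(w_i)-\nabla U_g\cdot\nabla f(w_s)\Big]dv.\tag{A.1}$$
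In the first term, expand $\nabla f(w_i)$ to first order about $v$. The error is $O(\delta^{\gamma+1})$. In the second, replace $w_s$ by $v$. The error is $o(\delta)\cdot O(\delta^\xi)$ by (2.4). After integration by parts, (A.1) becomes
$$-\int\big[(U_h-U_g)\operatorname{div}(P\nabla f)+P\,S:\nabla^2f\big]dv+o(\delta^\gamma).$$

Give each point $z_i=(w_i-v)/\delta$ the mass $1/\lambda$. Since $D_\rho\to0$, this measure converges locally to $\rho(v)dz$, and $k_i/\lambda=\rho(v)\tau|z_i|^d+o(1)$ for bounded $z_i$. Both statements hold uniformly in $v$, and the tails are uniformly small by (2.4). With $c_h=\gamma^{-1}\int h(\tau|z|^d)|z|^\gamma dz$ we obtain, uniformly in $v$,
$$\delta^{-\gamma}(U_h,\,U_g,\,S)\to c_h\,\rho^{-\gamma/d}\Big(1,\ \kappa,\ \frac\gamma d\,\mathrm{Id}\Big).$$
This proves (3.1).

If $\kappa\ne1+\gamma/d$, put $\theta=\alpha\gamma/d$. The bracket in (3.1) then equals $\alpha^{-1}P^\theta\operatorname{div}(P^{1-\theta}\nabla f)$. By elliptic solvability on the torus, this divergence runs through all smooth functions of mean zero. So the limit vanishes for all $f$ exactly when $\rho^{-\gamma/d}P^\theta$ is constant, that is, when $\rho\propto P^\alpha$.

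If $\kappa=1+\gamma/d$, the bracket is $-\frac\gamma d\nabla P\cdot\nabla f$, and $f=P$ gives a nonzero limit. ∎

## Appendix B: Growth Rate of Ripples under Online Learning

We work in the coordinates $x$ and extend the codebook periodically. Let $\nu$ give mass $1/\lambda$ to each neuron, and let $\mu=\nu-dx$, so that $X=\langle\mu,f_D\rangle$. The number $D$ is fixed and $D_\rho(W)\le D$. We take $N$ so large that all $o(1)$ terms below, which are uniform in such $W$, are smaller than $D^2$.

By continuity of $\rho$, all convex sets $A$ in any fixed bounded region satisfy
$$|\mu(A)|\le CD(1+\operatorname{diam}A)^d.\tag{B.1}$$
A smooth $\varphi$ supported in a unit ball is a mixture of indicators of boxes with weight $\partial_1\cdots\partial_d\varphi$. Hence
$$|\langle\mu,\varphi\rangle|\le CD\|\varphi\|_{C^d}.\tag{B.2}$$
Put $R=D^{-1/(2d)}$. By (2.4), interactions across distances greater than $R/4$ contribute $O(D^2)$. We drop and restore them without comment.

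By (A.1), the mean first-order change of $\langle\mu,f\rangle$ per unit time is
$$I(f)=\int\tilde P(y)\Big[\frac1\lambda\sum_ih(k_i/\lambda)(y-x_i)^\xi\cdot\nabla f(x_i)-\nabla U(y)\cdot\nabla f(x_s)\Big]dy.\tag{B.3}$$
Here $y$ runs over the rescaled torus and $U=\ell^{-\gamma}U_g$. The factor $\tilde P(y)=P(v_0+\ell y)/P(v_0)$ is bounded and tends to $1$ locally uniformly. For fixed $f$ of compact support, we may replace it by $1$ at a cost $o(1)$.

**Lemma.** *If $f$ is supported in a fixed unit ball and $\|f\|_{C^{2d+4}}\le1$, then*
$$I(f)=\langle\mu,M*\Delta f\rangle+O(D^{1+\beta}),$$
*with a constant independent of the ball.*

*Step 1: the neighborhood term.* Let $\mu_R$ be the restriction of $\mu$ to the concentric ball of radius $R$. For $x_i\in\operatorname{supp}f$ and almost every $y=x_i+z$ with $|z|\le R/4$,
$$k_i/\lambda=\tau|z|^d+\mu_R\big(B(x_i+z,|z|)\big)+\theta_i.$$
The ball is open, and $\theta_i=O(D)$ accounts for coincident neurons of smaller index.

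Expand $h$ about $\tau|z|^d$ and integrate against $z^\xi dz$. The zeroth-order term and the term with $\theta_i$ vanish by symmetry. The remainder is $O(D^2)$ by (B.1) and (2.4). Therefore
$$\int h(k_i/\lambda)\,z^\xi dz=-(G*\mu_R)(x_i)+O(D^2),\qquad G(x)=-\int_{|z+x|<|z|}h'(\tau|z|^d)\,z^\xi dz.$$
The field $G$ is bounded, odd, rapidly decaying, and continuous away from $0$. It is the weak gradient of $K$, as one sees by differentiating
$$K(x)=-\int\int_{\max(|y|,|y-x|)}^\infty h'(\tau r^d)r^\xi\,dr\,dy.$$
On the support of $f$ we have $\nu=dx+\mu_R$. So the first term of (B.3) equals $\langle\mu,K*\Delta f\rangle-Q+O(D^2)$, where
$$Q=\iint\Phi\,d\mu_R\,d\mu_R,\qquad\Phi(x,x')=\tfrac12\big(\nabla f(x)-\nabla f(x')\big)\cdot G(x-x').$$

*Step 2: the quadratic term.* We use a commutator estimate of the kind familiar from mean-field limits (Serfaty, 2020), together with averaging over radii as in Beck (1987). Write $\langle q\rangle=1+|q|$.

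By (3.5), $\hat K(q)=\int_0^\infty\zeta(r)\Lambda(r|q|)^2dr$ with $\zeta(r)=-h'(\tau r^d)\tau^2r^{2d+\xi}$. Integration by parts gives the same formula for $q\cdot\nabla\hat K(q)$, with $-(r\zeta)'$ in place of $\zeta$. Both weights are integrable against $r^{-d-1}dr$. Since $\hat K$ is radial, (5.2) shows that the Jacobian of $q\hat K(q)$ is $O(\langle q\rangle^{-d-1})$.

Every $q''$ on the segment from $q$ to $q'$ satisfies $\max(\langle q\rangle,\langle q'\rangle)\le\langle q''\rangle\langle q-q'\rangle$. Also $|\hat f(q)|\le C\langle q\rangle^{-2d-4}$. Hence
$$\begin{aligned}|\hat\Phi(q,-q')|&=\tfrac12\big|\hat f(q-q')\,(q-q')\cdot\big(q\hat K(q)-q'\hat K(q')\big)\big|\\&\le C\langle q-q'\rangle^{-d-1}\langle q\rangle^{-(d+1)/2}\langle q'\rangle^{-(d+1)/2}.\end{aligned}$$
The function $\Phi$ is continuous, and both $\Phi$ and $\hat\Phi$ are integrable. Fourier inversion and Young's inequality give
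$$|Q|\le C\int|\hat\mu_R(q)|^2\langle q\rangle^{-d-1}dq.$$
By (5.2), $\int_0^1r^{2d}\Lambda(r|q|)^2dr\ge c\langle q\rangle^{-d-1}$. Plancherel's theorem and (B.1), applied to intersections of two balls, now yield
$$|Q|\le C\int_0^1\!\!\int\mu_R(B(y,r))^2\,dy\,dr\le CR^dD^2=CD^{3/2}.$$

*Step 3: the relaxing term.* By (2.4), $|y-x_s|\le a:=CD^{1/d}<1$. Thus only $y$ in the concentric ball $B'$ of radius $2$ contributes. We claim that
$$\int_{B'}|\nabla U|\,dy\le CD(1+a^\xi).\tag{B.4}$$
Neurons with $|y-x_j|\le a$ contribute at most $Ca^{d+\xi}\le CDa^\xi$.

For $a<|y-x_j|\le R$, replacing $g(k_j/\lambda)$ by $g(\tau|y-x_j|^d)$ costs at most $CD(1+a^\xi)$. What remains is the integral of $\psi(|z|)z/|z|$ over this shell against $\nu(dx)$, where $z=y-x$ and $\psi(r)=g(\tau r^d)r^\xi$. By symmetry, $\nu$ may be replaced by $\mu$. The identities
$$\frac z{|z|}=c\int_{|e|=1}e\,\mathbf 1_{e\cdot z>0}\,de,\qquad\psi(r)=\psi(R)-\int_r^R\psi'$$
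express the integrand as a mixture of indicators of half-shells, each a difference of two half-balls. By (B.1), the integral is at most
$$CD\Big(1+\int_a^\infty|\psi'(r)|(1+r)^ddr\Big)\le CD(1+a^\xi).$$
This proves (B.4).

Replacing $\nabla f(x_s)$ by $\nabla f(y)$ therefore costs $CD(a+a^\gamma)=O(D^{1+\beta})$, and the relaxing term becomes $\int U\Delta f$. Write $d_k^\gamma/\gamma=\int_0^{d_k}r^\xi dr$ and approximate the sum over $k$ by an integral. With $\Gamma(u)=\int_u^\infty g$, Taylor expansion and (B.1) give
$$U(y)=\int_0^R\Gamma\big(\nu(B(y,r))\big)r^\xi dr+O(D^2)=\text{const}-(L*\mu)(y)+O(D^2).$$
So the relaxing term is $-\langle\mu,L*\Delta f\rangle+O(D^{1+\beta})$. This proves the lemma. ∎

*Proof of theorem 2.* A partition of unity splits $f_D$ into $O(D^{-d})$ pieces, each supported in a unit ball and of norm $O(D^d)$. Hence the conclusion of the lemma holds for $f_D$, and (B.2) gives $|X|\le CD$.

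Let $\varphi=M*\Delta f_D-\omega(p)f_D$. Each term of $\varphi$ contains a derivative of $\chi(Dx)$ or a difference $\chi(D(x-z))-\chi(Dx)$. Since $M$ decays rapidly, $\varphi$ and its derivatives up to order $d$ are bounded by $CD^{d+1}(1+D|x|)^{-d-1}$. Use (B.2) for $|x|\le D^{-2}$, and the uniform bound on $|\mu|$ over unit balls elsewhere. This gives $\langle\mu,\varphi\rangle=O(D^2)$, and hence
$$I(f_D)=\omega(p)X+O(D^{1+\beta}).\tag{B.5}$$

Now fix $N$ and choose $q\in(1,2]$ with $q\xi>-d$. Then $\mathbb E|\Delta W|^q=O(\epsilon^q)$ uniformly in $W$. Since $X$ is a smooth function of $W$, its Taylor remainders over $O(1/\epsilon)$ steps have total expected absolute value $O(\epsilon^{q-1})$. The centered linear terms form a martingale. Its maximum has $q$th moment $O(\epsilon^{q-1})$ by the Burkholder–Davis–Gundy inequality. Thus
$$X(t)-X(0)-\int_0^tI(f_D)\,du\to0$$
in probability, uniformly on $[0,T]$. Until $D_\rho$ exceeds $D$ we may insert (B.5), and variation of constants gives (3.6). ∎

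*Proof of corollary 3.* Discretize, as in section 2, the density proportional to
$$\rho(w)\big[1+\eta\cos\big(p\cdot(w-v_0)/\ell\big)\big].$$
Its normalizing constant tends to $1$. For small $D$ and large $N$, this codebook has $D_\rho\le C\eta$ and $X(0)\ge\eta/2$.

Take $D=c\,\eta^{1/(1+\beta)}$ with $c$ small. Then (3.6) gives $X(t)\ge\frac\eta4e^{\omega(p)t}$ as long as $D_\rho\le D$. At time $\omega(p)^{-1}\log(1/\eta)$ this would contradict $|X|\le CD$. ∎

## Appendix C: Stability Borders

(a) Write $L=\kappa L_1$. For $d=1$ we have $\tau r\Lambda(rp)=2\sin(rp)/p$, and elementary integration gives
$$\hat K(p)=\frac{3+p^2}{2(1+p^2)^2},\qquad\hat L_1(p)=\frac8{(4+p^2)^2}.\tag{C.1}$$
With $u=p^2$, their ratio is $(3+u)(4+u)^2/[16(1+u)^2]$. It is minimal at the positive root of $u^2-u-14=0$, where it equals $\kappa_1$.

For $d=2$ put $y=|p|^2/(2\pi)$. Here $L_1(z)=e^{-\pi|z|^2}/(2\pi)$, so $\hat L_1=e^{-y/2}/(2\pi)$. Further, $\tau r^2\Lambda(r|p|)=2\pi rJ_1(r|p|)/|p|$. Weber's integral (Watson, 1944, §13.31) states that
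$$\int_0^\infty e^{-ar^2}J_1(r|p|)^2\,r\,dr=\frac1{2a}e^{-|p|^2/(2a)}I_1\Big(\frac{|p|^2}{2a}\Big).$$
Differentiate at $a=\pi$ and use $(yI_1)'=yI_0$. This gives $\hat K=\pi^{-1}e^{-y}(I_0(y)-I_1(y))$.

In both dimensions $\hat L_1>0$, so linear stability means $\kappa\le\min\hat K/\hat L_1$.

(b) For $0<\sigma<d$, the function $|z|^{-\sigma}$ is a positive mixture of Gaussians. Hence $\hat M\ge0$ implies $\int M(z)|z|^{-\sigma}dz\ge0$. Let
$$e_\sigma=\tau^{-2}\int|B_1\cap(B_1+z)|\,|z|^{-\sigma}dz.$$
By (4.1) with $a=d+\gamma-\sigma$,
$$\int K|z|^{-\sigma}dz=e_\sigma\frac ad\,\tau H_a,\qquad\int L|z|^{-\sigma}dz=\kappa\frac d{d-\sigma}\,\tau H_a.$$
Thus $\kappa\le(d-\sigma)(d+\gamma-\sigma)e_\sigma/d^2$.

The intersection $B_1\cap(B_1+z)$ lies in a ball of radius $(1-|z|^2/4)^{1/2}$. For $\sigma=2d/3-1$ we obtain
$$e_\sigma\le d\int_0^2\big[r^{2/3}(1-r^2/4)\big]^{d/2}dr\le2d\,(3/4)^{d/2},$$
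because the bracket is largest at $r=1$. Substitution gives the stated bound. ∎

## Appendix D: Concave-Convex Learning for $\xi>-d$

*Part 1.* Insert $\phi(a)=\int_0^\infty(\mathbf 1_{r<a}-\mathbf 1_{r<1})r^\xi dr$ into $E$ and sum the geometric series over the ranks. Uniformly in $W$,
$$E(W)=\int P\int_0^{\sqrt d/(2\delta)}(e^{-m}-\mathbf 1_{r<1})\,r^\xi dr\,dv+o(1).$$
The same convex functional appears in the theory of random quantizers (Zador, 1982).

Subtract $\mathcal B$. The terms independent of $W$ converge, since $d+\xi>-1$. The only other term is $-\iint Pe^{-m_0}m\,r^\xi dr\,dv$, which equals
$$-\frac1N\sum_i\int_0^{\sqrt d/(2\delta)}r^\xi\,\delta^{-d}\!\int_{|v-w_i|\le r\delta}P(v)e^{-\rho(v)\tau r^d}dv\,dr.$$
By dominated convergence, the $i$th integral differs by $o(1)$, uniformly in $w_i$, from
$$P(w_i)\int_0^\infty\tau r^{d+\xi}e^{-\rho(w_i)\tau r^d}dr=c\,P(w_i)\,\rho(w_i)^{-1-\gamma/d}.$$
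This is constant by the choice of $\rho$.

*Part 2.* The bracket in $\mathcal B$ is at most $\frac12e^{-\min(m,m_0)}(m-m_0)^2$. If $D_\rho\le D_0$, then
$$\min(m,m_0)\ge cr^d-C,\qquad|m-m_0|\le C(D_\rho+\delta)(1+r)^{d+1}.$$
For $r\le1$ we also use $\int|m-m_0|\,dv\le2\tau r^d$. Together these give $\mathcal B\le C(D_\rho+\delta)$.

Conversely, for $1\le r\le2$ the bracket is at least $c\min(|m-m_0|,|m-m_0|^2)$. So $\mathcal B\to0$ implies $\int_1^2\!\int|m-m_0|\,dv\,dr\to0$. For continuous $f$, uniformly in these $r$,
$$\int f\,(m-m_0)\,dv=\tau r^d\Big(\frac1N\sum_if(w_i)-\int f\rho\Big)+o(1).$$
Weak convergence follows.

*Part 3.* Fix $N$. As in batch NG (Cottrell, Hammer, Hasenfuss, & Villmann, 2006), evaluating $E(W+Z)$ with the ranks of $W$ gives an upper bound. This is the rearrangement inequality, since $\phi$ increases and the weights decrease with the rank.

For $\xi>-d$, the function $\phi(|\cdot|/\delta)$ has an integrable weak gradient on the torus. Its translates are therefore Lipschitz and differentiable in $L^1$. Consequently
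$$E(W+Z)\le E(W)-(1-e^{-1/\lambda})\delta^{-\gamma}\sum_iF_i\cdot Z_i+|Z|\,\vartheta(|Z|),$$
where $\vartheta$ is bounded, tends to $0$ at $0$, and does not depend on $W$.

Take $Z=\Delta W$ and average over the stimulus. The middle term is nonpositive, because $\mathbb E Z_i=\epsilon F_i$. The last term is $o(\epsilon)$ as $\epsilon\to0$, uniformly in $W$, because $|\Delta W|/\epsilon$ has a uniformly bounded moment of some order greater than one. Summing over at most $T/\epsilon$ steps gives
$$\limsup_{\epsilon\to0}\ \max_{n\le T/\epsilon}\mathbb E\,E(W_n)\le E(W_0).$$
Part 1 converts this into the claim. ∎
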